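# MESH INDEPENDENCE OF NEWTON'S METHOD UNDER LOSS OF DERIVATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Newton's method, without smoothing, for discretized generalized equations in which each step loses one index in a scale of norms. We assume tame estimates that are uniform in the discretization, and let $M_j$ bound their constants and the initial error in the $j$th norm. If $\sum 2^{-j}\log M_j<\infty$, the method is locally R-quadratically convergent, uniformly in the discretization. Under consistency conditions, the discrete Newton sequence also follows the continuous one to the order of the residual. We apply this to sequential quadratic programming for quasilinear symmetric hyperbolic systems on a torus, with finitely many constrained time-dependent controls. The reference solution is classical, has a Lipschitz control, and satisfies a coercivity condition. The discretization is Fourier–Galerkin with cutoff $N$ and forward Euler with step $h\le N^{-2}$. For this class the regularity threshold is doubly exponential. The conclusions hold if the $j$th derivatives (other than in time) of the data and of a time-Lipschitz starting point are bounded by $\exp(Cb^j)$ with $b<2$. For every $b>2$ there is a problem for which the method diverges from points arbitrarily close to the solution and mesh independence fails.

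**Key words.** Newton's method, generalized equation, sequential quadratic programming, mesh independence, loss of derivatives, hyperbolic system

**AMS subject classifications.** 49M15, 49M25, 65J15, 58C15, 35L60

## 1. Introduction.

This paper concerns the mesh independence of Newton's method for variational problems in which the Newton step does not preserve regularity. Dontchev, Hager, and Veliov [6] proved uniform convergence and mesh independence for generalized equations, and applied their results to the sequential quadratic programming (SQP) method for controlled ordinary differential equations. Their analysis rests on two facts: the Newton step maps a Banach space into itself, and the iterates have one more derivative, with a bound independent of the iteration number.

For hyperbolic control problems both facts fail. Already for the equation $\partial_ty+u\,\partial_\xi y=0$, the SQP iterates satisfy

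$$\partial_ty^{k+1}+u^k\partial_\xi y^{k+1}=-(u^{k+1}-u^k)\,\partial_\xi y^k,\tag{1}$$

so each step may cost a derivative. After discretization the standard theory applies, but the radius of convergence it provides shrinks with the mesh size. The Nash–Moser remedy [8, 12] inserts smoothing operators and thus changes the algorithm. We ask whether the unmodified method is mesh independent.

The answer depends on the growth of high derivatives. Suppose that tame estimates hold uniformly in the discretization, and that their constants and the initial error in the $j$th norm are bounded by $M_j$, where

$$\Sigma(M):=\sum_{j\ge1}2^{-j}\log M_j<\infty.\tag{2}$$

We prove local R-quadratic convergence with a radius independent of the discretization and, for consistent schemes, mesh independence. Condition (2) admits every Gevrey class and even $M_j=\exp(Cb^j)$ with $b<2$. We verify the hypotheses for control-constrained problems governed by quasilinear symmetric hyperbolic systems on a torus, near a classical solution that has a Lipschitz control and satisfies a coercivity condition. Within the same class we show that the conclusions fail for every $b>2$. Hence no finite number of derivatives guarantees local convergence, and neither does $C^\infty$ regularity. We do not decide the case $b=2$.

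The mesh-independence principle is due to Allgower et al. [1]; see [2, 6] for generalized equations and [13] for an affine invariant version. Recent convergence results for Newton and SQP methods in optimal control [5, 7, 9] concern problems without loss of derivatives. The closest work to ours is that of Ammann and Yousept [3]. They identified the loss of regularity in the SQP method for a coefficient control problem for the wave equation, and proved R-superlinear convergence of the undiscretized method from starting points that are smooth in time. In the SQP context, the idea of paying for the loss with the smoothness of the starting point is theirs. Their problem has a distributed control and is not contained in the class treated here.

For equations, it is classical that quadratic schemes need no smoothing in analytic classes [14], and Hamiltonian perturbation theory has been carried out directly in ultradifferentiable classes [4]. Those arguments shrink a width parameter at each step. We use instead the linearity of tame estimates in the highest norm, which is what reaches doubly exponential growth. Condition (2) has the form of Bruno's condition from small divisor theory. Numerical versions of the smoothed iteration go back to Jerome [10].

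Section 2 solves two recursive inequalities. Sections 3 and 4 use them to prove uniform convergence and mesh independence, with the residual approach of [6]. Section 5 treats hyperbolic control problems, and section 6 gives the counterexample.

## 2. Admissible sequences.

DEFINITION 2.1. *A nondecreasing sequence $M=(M_j)_{j\ge0}$ with $M_0\ge1$ is admissible if it satisfies* (2). *An array of nonnegative numbers $a_{k,j}$ is negligible if $a_{k,j}\le M_{k+j}q^{2^k}$, and moderate if $a_{k,j}\le M_j+M_{k+j}q^{2^k}$, for some admissible $M$ and some $q\in(0,1)$.*

Throughout, $C$ denotes a constant and $\Gamma$ an admissible sequence. Both may change from line to line. They do not depend on the iteration number or on the discretization, and neither do the bounds implied by the words negligible and moderate.

The sequences $C^j(j+1)^j$, $C\ge1$, are admissible. If $M$ and $M'$ are admissible, so are $M_j+M_j'$, $M_jM_j'$, $M_{j+1}$, and $M_0M_1\cdots M_j$; the last follows by exchanging the order of summation. Moreover, $\log M_j=o(2^j)$.

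Consequently, both classes of arrays are closed under sums, products, and fixed shifts of either index, and a negligible array times a moderate one is negligible. For fixed $j$, a moderate array is bounded in $k$, and a negligible array is $O(q^{2^k})$ for some $q<1$.

LEMMA 2.1. *Let $K$ be admissible, $\Pi_j=K_1\cdots K_j$, and $\Theta=e^{4\Sigma(K)}$. Let $a_{k,j}\ge0$ satisfy $a_{0,1}=\delta$, $a_{0,j}\le K_j$ for $j\ge2$, and*

$$a_{k+1,j}\le K_j\,a_{k,1}\,a_{k,j+1},\qquad j\ge1,\quad0\le k<n.\tag{3}$$

*Then, for $1\le k\le n$ and $j\ge1$,*

$$a_{k,1}\le(\Theta\delta)^{2^{k-1}}\quad\text{and}\quad a_{k,j}\le\Pi_{k+j}(\Theta\delta)^{2^{k-1}}.\tag{4}$$

*Proof.* Put $p_k=a_{0,1}\cdots a_{k-1,1}$. Applying (3) $k$ times gives $a_{k,j}\le\Pi_{k+j}p_k$. In particular, $p_{k+1}=a_{k,1}p_k\le\Pi_{k+1}p_k^2$. Since $p_1=\delta$,

$$p_k^{\,2^{1-k}}\le\delta\prod_{i=1}^{k-1}\Pi_{i+1}^{\,2^{-i}}.$$

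By monotonicity, $\Pi_{k+1}^{\,2^{1-k}}\le\prod_{i\ge k}\Pi_{i+1}^{\,2^{-i}}$. Also, $\sum_{i\ge1}2^{-i}\log\Pi_{i+1}\le4\Sigma(K)$. Hence $\Pi_{k+1}p_k\le(\Theta\delta)^{2^{k-1}}$, which gives both inequalities. □

LEMMA 2.2. *Let $\eta$ be negligible, $\mu$ moderate, $q\in(0,1)$, and $\omega\ge0$. Let $a_{k,j}\ge0$ satisfy $a_{0,j}=0$ and*

$$a_{k+1,j}\le\Gamma_jq^{2^k}a_{k,j+1}+\eta_{k,j}\,a_{k,1}+\mu_{k,j}\,\omega,\qquad j\ge1,\quad k\ge0.\tag{5}$$

*Then $\sup_ka_{k,1}\le C\omega$.*

*Proof.* We may use the same $\Gamma$ and $q$ in the bounds for $\eta$ and $\mu$. Put $m_k=\omega+\max_{i\le k}a_{i,1}$. If $i+j=k+1$ and $0\le i<k$, then (5) gives

$$a_{i+1,j}\le\Gamma_ja_{i,j+1}+2\Gamma_{k+1}m_k.$$

Following this diagonal down to $i=0$ yields $a_{k,2}\le2k\,\Gamma_2\cdots\Gamma_{k+1}m_k$. Inserting this into (5) with $j=1$, we get

$$a_{k+1,1}\le\Gamma_1\omega+\beta_km_k,\qquad\beta_k=(2k+1)\Gamma_1\cdots\Gamma_{k+1}\,q^{2^k}.$$

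By induction, $m_k\le(1+\Gamma_1)\,\omega\prod_{i<k}(1+\beta_i)$. The product is bounded because $\log(\Gamma_1\cdots\Gamma_{k+1})=o(2^k)$. □

## 3. Newton's method.

For each index $N$, let $X^N$ and $Y^N$ be linear spaces, each carrying norms $|\cdot|_0\le|\cdot|_1\le\cdots$. Let $f_N$ be a function and $F_N$ a set-valued map from $X^N$ to $Y^N$. We consider the generalized equation

$$0\in f_N(x)+F_N(x)\tag{6}$$

and the Newton iteration

$$0\in f_N(x^k)+\nabla f_N(x^k)(x^{k+1}-x^k)+F_N(x^{k+1}).\tag{7}$$

We assume that there are $\alpha\in(0,1]$ and an admissible $M$ such that the following hold for all $N$ and all $j\ge0$.

(A1) Problem (6) has a solution $x_N$. We write $B_N=\{x:|x-x_N|_1\le\alpha\}$.

(A2) On $B_N$ there are linear maps $\nabla f_N(x):X^N\to Y^N$ with $f_N(x')-f_N(x)=\int_0^1\nabla f_N(x+\tau(x'-x))(x'-x)\,d\tau$. For $x,x'\in B_N$, $w=x-x'$, and $v\in X^N$,

$$|(\nabla f_N(x)-\nabla f_N(x'))v|_j\le M_j\big(|w|_0|v|_{j+1}+|w|_{j+1}|v|_0+|x-x_N|_{j+1}|w|_0|v|_0\big).\tag{8}$$

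(A3) For $x\in B_N$ and $r\in Y^N$, the inclusion $r\in f_N(x)+\nabla f_N(x)(\hat x-x)+F_N(\hat x)$ has a unique solution $\hat x=T_N(r,x)$, and

$$|T_N(r,x)-T_N(r',x)|_j\le M_j\big(|r-r'|_j+|x-x_N|_{j+1}|r-r'|_0\big).\tag{9}$$

These are tame estimates in the sense of [8], with a restriction on the growth of the constants. Integrating (8) gives

$$|f_N(x)-f_N(x')-\nabla f_N(x)w|_j\le M_j|w|_0\big(|w|_{j+1}+|x-x_N|_{j+1}|w|_0\big).\tag{10}$$

THEOREM 3.1. *Assume* (A1)–(A3), *and let $\Theta=256\,e^{8\Sigma(M)}$. Suppose that $|x^0-x_N|_j\le M_j$ for all $j$ and that $\delta:=|x^0-x_N|_1\le\alpha/(2\Theta)$. Then* (7) *defines a unique sequence, and*

$$|x^k-x_N|_1\le(\Theta\delta)^{2^{k-1}}\le\alpha/2,\qquad k\ge1.\tag{11}$$

*Moreover, the array $|x^k-x_N|_j$ is negligible, uniformly in $N$ and $x^0$.*

*Proof.* Let $x\in B_N$, $e=x-x_N$, and $r=f_N(x)-f_N(x_N)-\nabla f_N(x)e$. Then $x_N=T_N(r,x)$, and (10) gives $|r|_j\le2M_j|e|_0|e|_{j+1}$. The Newton step from $x$ is $T_N(0,x)$, so by (9),

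$$|T_N(0,x)-x_N|_j\le M_j\big(2M_j+2M_0|e|_1\big)|e|_0|e|_{j+1}\le4M_j^2|e|_1|e|_{j+1}.$$

If $x^0,\dots,x^{n-1}\in B_N$, then Lemma 2.1 applies to $a_{k,j}=|x^k-x_N|_j$ with $K_j=4M_j^2$. It gives (11) for $k\le n$, so $x^n\in B_N$. Induction on $n$ and the second inequality in (4) complete the proof. □

## 4. Mesh independence.

We give the continuous problem the index $N=\infty$. Let $x^k_\infty$ be a Newton sequence for it. Let $\pi_N$ be a linear map into $X^N$, defined on a subspace that contains $x_\infty$ and all $x_\infty^k$. Put $\tilde x^k=\pi_Nx^k_\infty$ and $\tilde x=\pi_Nx_\infty$. Consistency of order $\omega_N>0$ is expressed by two conditions.

(B1) For all $j$, $|\pi_Nv|_j\le|v|_j$ and $|\tilde x-x_N|_j\le\Gamma_j$. In addition, $|\tilde x-x_N|_1\le\alpha/2$ and $|\tilde x-x_N|_0\le C\omega_N$.

(B2) There are residuals $r^k\in f_N(\tilde x^k)+\nabla f_N(\tilde x^k)(\tilde x^{k+1}-\tilde x^k)+F_N(\tilde x^{k+1})$ such that the array $|r^k|_j/\omega_N$ is moderate.

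THEOREM 4.1. *Assume* (A1)–(A3), (B1), *and* (B2). *If $x^0_\infty$ and $x_N^0=\pi_Nx^0_\infty$ satisfy the hypotheses of Theorem 3.1, then the corresponding Newton sequences satisfy*

$$\sup_k|x_N^k-\pi_Nx_\infty^k|_1\le C\omega_N.\tag{12}$$

*Proof.* By (11) and (B1), $\tilde x^k\in B_N$. Write $w=x_N^k-\tilde x^k$, $s=\tilde x^{k+1}-\tilde x^k$, and $e=x_N^k-x_N$. Then $x_N^{k+1}=T_N(0,x_N^k)$ and $\tilde x^{k+1}=T_N(\hat r,x^k_N)$, where

$$\hat r=r^k+\big[f_N(x_N^k)-f_N(\tilde x^k)-\nabla f_N(x_N^k)w\big]+\big(\nabla f_N(x_N^k)-\nabla f_N(\tilde x^k)\big)s.$$

By (8) and (10),

$$|\hat r|_j\le|r^k|_j+M_j(|w|_0+|s|_0)\big(|w|_{j+1}+|e|_{j+1}|w|_0\big)+M_j|s|_{j+1}|w|_0.$$

By Theorem 3.1 and (B1), the arrays $|e|_{j+1}$ and $|s|_{j+1}$ are negligible and $|w|_{j+1}$ is moderate. Also, $|w|_0+|s|_0$ is bounded and does not exceed $C(\omega_N+q^{2^k})$ for some $q<1$. Therefore

$$|\hat r|_j\le\Gamma_jq^{2^k}|w|_{j+1}+\eta_{k,j}|w|_1+\mu_{k,j}\omega_N,$$

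with $\eta$ negligible and $\mu$ moderate. Here the term $CM_j\omega_N|w|_{j+1}$ has been included in $\mu_{k,j}\omega_N$. In particular, $|\hat r|_0\le C(|w|_1+\omega_N)$. Inserting both bounds into (9) shows that $a_{k,j}=|x_N^k-\tilde x^k|_j$ satisfies an inequality of the form (5). Lemma 2.2 gives (12). □

Let $k_N(\varepsilon)$ be the first $k$ with $|x_N^k-x_N|_1<\varepsilon$.

THEOREM 4.2. *In the setting of Theorem 4.1, suppose that $\omega_N\to0$ and that $|\pi_Nv|_1\to|v|_1$ for each $v=x_\infty^k-x_\infty$. If $\varepsilon>0$ is not one of the numbers $|x^k_\infty-x_\infty|_1$, then $k_N(\varepsilon)=k_\infty(\varepsilon)$ for all large $N$.*

*Proof.* Letting $k\to\infty$ in (12) gives $|x_N-\pi_Nx_\infty|_1\le C\omega_N$. Hence $|x_N^k-x_N|_1\to|x_\infty^k-x_\infty|_1$ for each of the finitely many $k\le k_\infty(\varepsilon)$. □

## 5. Application to optimal control.

Let $\mathbb T^d$ be the torus with normalized measure and variable $\xi$. We consider the problem

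$$\begin{aligned}&\text{minimize}\quad\int_0^1\!\!\int_{\mathbb T^d}\varphi(t,\xi,y,u)\,d\xi\,dt\\&\text{subject to}\quad\dot y=g(t,y,u):=\sum_{l=1}^dA_l(t,\xi,y,u)\,\partial_ly+g_0(t,\xi,y,u),\\&\hphantom{\text{subject to}}\quad y(0)=y^{\rm in},\qquad u(t)\in U.\end{aligned}\tag{13}$$

Here $y(t,\xi)\in\mathbb R^n$, the matrices $A_l$ are symmetric, and $U\subset\mathbb R^m$ is nonempty, closed, and convex. Examples are the inviscid Burgers equation, transport with a controlled velocity, and the shallow water and isentropic Euler equations written in terms of velocity and scaled sound speed.

With $x=(y,u,\psi)$, the Hamiltonian $H(t,x)=\int(\varphi+\psi^{\mathsf T}g)\,d\xi$, and gradients taken in $L^2$, the optimality system is

$$\dot y=g,\quad y(0)=y^{\rm in},\qquad-\dot\psi=\nabla_yH,\quad\psi(1)=0,\qquad0\in\nabla_uH+N_U(u),\tag{14}$$

where $N_U$ is the normal cone.

Let $\langle\lambda\rangle=(1+|\lambda|^2)^{1/2}$, and let $\|v\|_s$ be the Sobolev norm with Fourier weight $\langle\lambda\rangle^s$. Let $P$ be the projection onto the modes with $\langle\lambda\rangle\le N$. We take a time step $h=1/I$ with $hN^2\le1$, the usual stability restriction for the forward Euler scheme in this setting. Put $t_i=ih$ and $y_i'=(y_{i+1}-y_i)/h$. The Galerkin–Euler discretization of (13) has the optimality system

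$$\begin{aligned}y_i'&=Pg(t_i,y_i,u_i),&y_0&=Py^{\rm in},\\-\psi_{i-1}'&=P\nabla_yH(t_i,x_i),&\psi_{I-1}&=0,\\0&\in\nabla_uH(t_i,x_i)+N_U(u_i),&i&=0,\dots,I-1.\end{aligned}\tag{15}$$

We treat (14) as the case $N=\infty$, $h=0$, in which $P$ is the identity and a prime is a time derivative. For finite $N$, an integral over time means $h\sum_i$.

Both systems have the form (6) with

$$f_N(x)=(P\nabla_yH,\ \nabla_uH,\ Pg),\qquad F_N(x)=(\psi',\ N_U(u),\ -y').$$

The set $F_N(x)$ is empty unless $y$ and $\psi$ are Lipschitz in time and satisfy their endpoint conditions. Iteration (7) is then the SQP method. We fix $\sigma=d+2$ and set

$$\begin{aligned}|x|_j&=\sup_t\|y\|_{\sigma+j+2}+\sup_t|u|+\sup_t\|\psi\|_{\sigma+j+1},\\|r|_j&=\sup_t\|r_1\|_{\sigma+j+1}+\sup_t|r_2|+\sup_t\|r_3\|_{\sigma+j+2}.\end{aligned}\tag{16}$$

The spaces $X^\infty$ and $Y^\infty$ consist of the measurable functions for which all these essential suprema are finite. For finite $N$ we use grid functions whose spatially varying components lie in the range of $P$, so that $|x|_{j+1}\le N|x|_j$. For $x$ continuous in time, define

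$$(\pi_Nx)_i=(Py(t_i),\,u(t_i),\,P\psi(t_{i+1})),$$

and let $\pi_\infty$ be the identity. We write $|\dot x|_j$ for the norm of the time derivative of a Lipschitz function $x$.

SMOOTHNESS. *System* (14) *has a solution $x^*$ with $|x^*|_0<\infty$ and $u^*$ Lipschitz. There are an admissible $M$ and an open ball $\mathcal O\subset\mathbb R^{n+m}$, containing the closure of the range of $(y^*,u^*)$, with the following properties for every $j$. First, $\|y^{\rm in}\|_j\le M_j$. Second, for $(y,u)\in\mathcal O$, the derivatives of $A_l$, $g_0$, and $\varphi$ of order at most $j$ in $(\xi,y,u)$ are bounded by $M_j$ and are Lipschitz in $t$ with constant $M_j$.*

At a point $x$, define

$$\mathcal A=\nabla_yg,\quad\mathcal B=\nabla_ug,\quad\mathcal Q=\nabla^2_{yy}H,\quad\mathcal S=\nabla^2_{yu}H,\quad R=\nabla^2_{uu}H.$$

The operators $\mathcal A$ and $\mathcal Q$ are of first order in $\xi$, the principal part of $\mathcal A$ is $\sum A_l\partial_l$, and $\mathcal Q$ is symmetric. For $w\in L^2(0,1;\mathbb R^m)$, or a grid function $w$ if $N<\infty$, put

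$$J_{x,N}(w)=\int_0^1\big[(\mathcal Qv,v)+2(\mathcal Sw,v)+w^{\mathsf T}Rw\big]dt,\qquad v'=P(\mathcal Av+\mathcal Bw),\quad v(0)=0.\tag{17}$$

COERCIVITY. *There is $\beta>0$ such that $J_{x^*,\infty}(w)\ge\beta\|w\|_{L^2}^2$ whenever $w(t)\in U-U$ almost everywhere.*

This is the counterpart of the coercivity condition in [6]. The next two lemmas are standard in form (see [11]). We prove them because the dependence of the constants on $s$ is essential: a constant of size $2^s$ in the exponent of Gronwall's inequality would already violate (2). Let $\kappa=\lfloor d/2\rfloor+1$, so that $\sigma\ge2\kappa\ge\kappa+1$.

LEMMA 5.1. *For integers $s\ge1$ and symmetric matrix functions $A$,*

$$\|av\|_s\le C\|a\|_\kappa\|v\|_s+\Gamma_s\|a\|_s\|v\|_\kappa,\tag{18}$$

$$|(A\partial_lv,v)_{H^s}|\le\big(Cs\|A\|_\sigma\|v\|_s+\Gamma_s\|A\|_s\|v\|_\sigma\big)\|v\|_s.\tag{19}$$

*If the derivatives of $\Phi(\xi,v)$ have admissible bounds on the range of $v$, and $\|v\|_\sigma\le C$, then*

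$$\|\Phi(\cdot,v)\|_s\le\Gamma_s(1+\|v\|_s),\qquad s\ge\sigma.\tag{20}$$

*Proof.* Let $\lambda$ be a frequency of $a$ or $A$, and $\nu$ a frequency of $v$. If $|\lambda|\le\langle\nu\rangle/s$, then

$$\langle\lambda+\nu\rangle^s\le e\langle\nu\rangle^s,\qquad\big|\langle\lambda+\nu\rangle^s-\langle\nu\rangle^s\big|\,|\nu|\le es|\lambda|\langle\nu\rangle^s.$$

Otherwise both $\langle\lambda+\nu\rangle$ and $\langle\nu\rangle$ are at most $(s+1)|\lambda|$. Young's inequality and $\sum|\hat a(\lambda)|\le C\|a\|_\kappa$ give (18). They also bound the commutator of $(1-\Delta)^{s/2}$ with $A\partial_l$, applied to $v$, by the bracket in (19). The remaining term in (19) is at most $\|\partial_lA\|_{L^\infty}\|v\|_s^2$, by symmetry and integration by parts.

A derivative of $\Phi(\xi,v(\xi))$ of order at most $s$ is a sum of at most $(C+s)^s$ terms. Each is a derivative of $\Phi$ times derivatives of $v$ of orders $n_1\ge n_2\ge\cdots\ge1$, where $\sum n_i\le s$. Its $L^2$ norm is at most $\Gamma_s\prod_i\|v\|_{m_i}$, with $m_1=n_1$ and $m_i=n_i+\kappa$ for $i\ge2$.

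We claim that $\sum(m_i-\sigma)_+\le s-\sigma$. This is clear if $m_i\le\sigma$ for all $i\ge2$. Otherwise at least two of the $n_i$ exceed $\sigma-\kappa$, and the sum is at most $s-2(\sigma-\kappa)\le s-\sigma$. Interpolation between $H^\sigma$ and $H^s$, which holds with constant one, now bounds the product by $C^s(1+\|v\|_s)$. Since $\|\cdot\|_s^2$ is a sum of $(d+1)^s$ squared $L^2$ norms of derivatives, (20) follows. □

LEMMA 5.2. *Let $Lv=\sum_{l\ge1}L_l\partial_lv+L_0v$ with $L_1,\dots,L_d$ symmetric. Put $a_s=\sup_t\sum_{l\ge0}\|L_l\|_s$ and assume $a_\sigma\le C$. Let $v'=P(Lv+r)$, with $v(0)$ in the range of $P$, and put $D_s=\|v(0)\|_s+\int_0^1\|r\|_s\,dt$. Then, for $N\le\infty$ and $s\ge\sigma$,*

$$\sup_t\|v\|_0\le CD_0,\qquad\sup_t\|v\|_s\le\Gamma_s(D_s+a_sD_\sigma).\tag{21}$$

*Proof.* Put $\gamma=\Gamma_sa_s\|v\|_\sigma$. By (18) and (19), $(Lv,v)_{H^s}\le(Cs\|v\|_s+\gamma)\|v\|_s$. For finite $N$, (18) also gives $\|PLv\|_s\le CN\|v\|_s+\gamma$. Expanding the square and using $hN^2\le1$, we get

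$$\|v+hPLv\|_s\le(1+Csh)\|v\|_s+Ch\gamma.$$

Thus, in continuous and in discrete time,

$$(\|v\|_s)'\le Cs\|v\|_s+\Gamma_sa_s\|v\|_\sigma+\|r\|_s.$$

Gronwall's inequality for $s=\sigma$ gives $\|v\|_\sigma\le CD_\sigma$. Applied again for general $s$, it gives the second bound in (21), since $e^{Cs}$ is admissible. The $L^2$ bound is the same computation with $\gamma=0$. For $N=\infty$, the estimates hold for the continuous-time Galerkin approximations and pass to the limit. This gives existence in $H^s$, and the $L^2$ bound gives uniqueness in $H^1$. □

The lemma applies backward in time to the adjoint operator $\mathcal A^*$, which has the same form.

LEMMA 5.3. *Assume smoothness. If $x$ solves* (14) *or* (15), *$|x|_0\le C$, and $(y,u)$ takes values in $\mathcal O$, then $|x|_j\le\Gamma_j$. In addition, $|\dot x^*|_j\le\Gamma_j$.*

*Proof.* Differentiate the state equation twice in $\xi$. The vector of second derivatives of $y$ solves a system as in Lemma 5.2, whose coefficients and source are functions of $(t,\xi,y,\nabla y,u)$. By (20) and (21),

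$$\sup_t\|y\|_{s+2}\le\Gamma_s\big(1+\sup_t\|y\|_{s+1}\big),\qquad s\ge\sigma.$$

Cumulative products of admissible sequences are admissible, so $y$ has admissible bounds. Lemma 5.2 gives the same for $\psi$. The bounds on $\dot x^*$ follow from (14), (20), and the Lipschitz continuity of $u^*$. □

Testing coercivity with controls supported on short intervals now gives

$$w^{\mathsf T}R(t)w\ge\beta|w|^2\quad\text{at }x^*,\qquad w\in U-U,\quad t\in[0,1].\tag{22}$$

Indeed, if the interval has length $\varepsilon$, the terms of (17) that involve $v$ are $O(\varepsilon^2)$.

LEMMA 5.4. *Assume smoothness and coercivity. There is $\alpha\in(0,1]$ such that, for all sufficiently large $N\le\infty$, the assertions of* (A2) *and* (A3) *hold on the set $|x-\pi_Nx^*|_1\le2\alpha$, with $\Gamma_j$ in place of $M_j$ and $|x|_{j+1}$ in place of $|x-x_N|_{j+1}$.*

*Proof.* For small $\alpha$ and large $N$, the values of $(y,u)$ lie in $\mathcal O$. Each component of $f_N$ is a smooth function of $(y,\nabla y,u,\psi,\nabla\psi)$, followed by $P$ or by the mean over the torus. The third component involves only $(y,\nabla y,u)$. These arguments are bounded in $H^\sigma$ by $C|x|_0$. In the Sobolev norm that (16) assigns to the component, they are bounded by $C|x|_{j+1}$. We write the left side of (8) as an integral of second derivatives and apply (18) and (20). This proves (8).

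We turn to (A3). For a given control, the third and first components of the linearized inclusion determine the state and then the adjoint, by Lemma 5.2. If the control changes by $w$ and $r$ changes by $\bar r$, these change by the solutions of

$$\begin{aligned}v'&=P(\mathcal Av+\mathcal Bw)-\bar r_3,&v(0)&=0,\\-\chi'&=P(\mathcal A^*\chi+\mathcal Qv+\mathcal Sw)-\bar r_1,&\chi(1)&=0,\end{aligned}$$

indexed as in (15) when $N<\infty$. By Lemma 5.1,

$$\|\mathcal Qv\|_{\sigma+j+1}\le\Gamma_j\big(\|v\|_{\sigma+j+2}+|x|_{j+1}\|v\|_{\sigma+2}\big).$$

We apply (21) first to $v$ and then to $\chi$. Since $|x|_1$ is bounded, this gives

$$\sup_t\|v\|_{\sigma+j+2}+\sup_t\|\chi\|_{\sigma+j+1}\le\Gamma_j\Big(|\bar r|_j+(1+|x|_{j+1})\big(|\bar r|_0+\|w\|_{L^2}\big)\Big).\tag{23}$$

The second component becomes a variational inequality for the new control $\hat u$ alone:

$$0\in R\hat u+\mathcal K\hat u+\ell(r)+N_U(\hat u).\tag{24}$$

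Here $\mathcal Kw=\mathcal S^*v+\mathcal B^*\chi$, computed with $\bar r=0$, and $\ell(r)\in L^\infty$. By (23),

$$\|\mathcal Kw\|_{L^\infty}\le C\|w\|_{L^2},\qquad\|\ell(r)-\ell(r')\|_{L^\infty}\le C|r-r'|_0.$$

Integration or summation by parts shows that $R+\mathcal K$ is the symmetric operator associated with the form $J_{x,N}$.

Next we show that $J_{x,N}$ is coercive. Put $\theta=|x-\pi_Nx^*|_1+1/N$, and identify a discrete $w$ with a step function. Let $v$ and $v^*$ be the states in (17) for $(x,N)$ and $(x^*,\infty)$. Both are bounded in $H^{\sigma+2}$ by $C\|w\|_{L^2}$. On each time step the coefficients of the two systems and of the two forms differ uniformly by $O(\theta)$, and $v^*$ varies in $H^1$ by at most $Ch(\|w\|_{L^2}+|w(t)|)$.

Thus $Pv^*$ satisfies the equation for $v$ up to a residual of $L^2(\mathbb T^d)$ norm at most $C\theta(\|w\|_{L^2}+|w(t)|)$. By the first bound in (21), $\|v(t)-v^*(t)\|_0$ obeys the same estimate. Since $(\mathcal Qv,v)-(\mathcal Qv^*,v^*)=(\mathcal Q(v+v^*),v-v^*)$, we obtain

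$$|J_{x,N}(w)-J_{x^*,\infty}(w)|\le C\theta\|w\|^2_{L^2}.$$

For small $\alpha$ and large $N$, coercivity and (22) therefore hold at $(x,N)$ with constant $\beta/2$.

It follows that (24) is the optimality condition of a strongly convex problem and has a unique solution in $L^2$. Testing (24) pointwise with a fixed element of $U$ shows that this solution is bounded. Let $w$ be the difference of the solutions for $r$ and $r'$. Coercivity gives $\|w\|_{L^2}\le C|r-r'|_0$, and pointwise coercivity then gives

$$|w(t)|\le C\big(\|\mathcal Kw\|_{L^\infty}+|r-r'|_0\big)\le C|r-r'|_0.$$

Together with (23), this proves (9). □

LEMMA 5.5. *Let $x,\hat x\in X^\infty$ be Lipschitz in time and lie in the set of Lemma 5.4, and let $\hat x$ be the Newton step from $x$. Then there is*

$$r\in f_N(\pi_Nx)+\nabla f_N(\pi_Nx)(\pi_N\hat x-\pi_Nx)+F_N(\pi_N\hat x)$$

*such that, for every integer $p\ge1$,*

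$$|r|_j\le\Gamma_j(h+N^{-p})\big(1+|x|_{j+p+1}+|\hat x|_{j+p+1}+|\dot x|_{j+1}+|\dot{\hat x}|_{j+1}\big)^2.\tag{25}$$

*Proof.* Let $E=f_\infty(x)+\nabla f_\infty(x)(\hat x-x)$. The difference quotients in $F_N(\pi_N\hat x)$ are, up to sign, the averages over $[t_i,t_{i+1}]$ of the first and third components of $PE$. By continuity, $-E_2(t_i)\in N_U(\hat u(t_i))$. So we may take for $r$ the projected difference between $E$ evaluated at $(t_i,(\pi_Nx)_i,(\pi_N\hat x)_i)$ and these averages or values.

The arguments being compared differ by at most $h$ in time. In the norm of index $j+1$ they differ by at most $h|\dot x|_{j+1}+N^{-p}|x|_{j+p+1}$, and likewise for $\hat x$. By (18) and (20), $E$ is Lipschitz in these arguments, from index $j+1$ to index $j$, with constant $\Gamma_j(1+|x|_{j+1}+|\hat x|_{j+1})$. This gives (25). □

THEOREM 5.1. *Assume smoothness and coercivity, let $hN^2\le1$, and let $M'$ be admissible. There are $\bar N$, $\Theta$, and $\bar\delta\in(0,1/(2\Theta)]$ such that the following hold for $\bar N\le N\le\infty$. The optimality system has a solution $x_N$, with $x_\infty=x^*$ and*

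$$|x_N-\pi_Nx^*|_0\le C_p(h+N^{-p})\quad\text{for every }p.$$

*For every $x^0\in X^N$ with $|x^0|_j\le M_j'$ for all $j$ and $\delta=|x^0-x_N|_1\le\bar\delta$, the SQP sequence is uniquely defined and*

$$|x^k-x_N|_1\le(\Theta\delta)^{2^{k-1}},\qquad k\ge1.$$

*Proof.* Let $N<\infty$ and $\tilde x=\pi_Nx^*$. Lemmas 5.3 and 5.5, with $x=\hat x=x^*$, give $z\in f_N(\tilde x)+F_N(\tilde x)$ with $|z|_0\le C_p(h+N^{-p})$. In particular, $|z|_0=O(N^{-2})$ and $\tilde x=T_N(z,\tilde x)$. The fixed points of

$$x\mapsto T_N\big(f_N(\tilde x)+\nabla f_N(\tilde x)(x-\tilde x)-f_N(x),\ \tilde x\big)$$

solve (15). This map moves $\tilde x$ by at most $C_0|z|_0$ in the norm $|\cdot|_0$. By Lemma 5.4 with $j=0$ and the inequality $|v|_1\le N|v|_0$, its Lipschitz constant on the ball $|x-\tilde x|_0\le2C_0|z|_0$ is $O(N|z|_0)=O(1/N)$. For large $N$ it therefore has a fixed point $x_N$ in that ball, and $|x_N-\tilde x|_1=O(1/N)$.

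By Lemma 5.3, $|x_N|_j\le\Gamma_j$, so $|x|_{j+1}\le\Gamma_j+|x-x_N|_{j+1}$. Lemma 5.4 now gives (A1)–(A3) with one admissible sequence for all large $N\le\infty$. We enlarge it so that it also bounds $|x^0-x_N|_j$, and apply Theorem 3.1. □

THEOREM 5.2. *In the setting of Theorem 5.1, let $x^0\in X^\infty$ satisfy $|x^0|_j+|\dot x^0|_j\le M'_j$ for all $j$ and $|x^0-x^*|_1\le\bar\delta/2$. Let $x^k$ and $x_N^k$ be the continuous and discrete SQP sequences starting from $x^0$ and $\pi_Nx^0$. Then, for every $p$ and all sufficiently large $N$,*

$$\sup_k|x_N^k-\pi_Nx^k|_1\le C_p(h+N^{-p}).\tag{26}$$

*For each $\varepsilon>0$ different from the numbers $|x^k-x^*|_1$, we have $k_N(\varepsilon)=k_\infty(\varepsilon)$ for all sufficiently large $N$.*

*Proof.* Condition (B1), with $\omega_N=h+N^{-p}$, follows from the preceding proof. By Theorem 3.1, the array $|x^k|_j$ is moderate. In view of (25), condition (B2) holds once we show that $|\dot x^k|_j$ is moderate. For the state and the adjoint, this follows from their linearized equations and Lemma 5.1.

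For the control we use the cancellation found in [6, Lemma 5.1]. The value $u^{k+1}(t)$ solves $0\in G(t,u)+N_U(u)$, where

$$G(t,u)=\nabla_uH(t,x^k(t))+\nabla^2_{ux}H(t,x^k(t))\big((y^{k+1}(t),u,\psi^{k+1}(t))-x^k(t)\big).$$

Pointwise coercivity gives

$$|u^{k+1}(t)-u^{k+1}(t')|\le\tfrac2\beta\,\big|G(t,u^{k+1}(t))-G(t',u^{k+1}(t))\big|.$$

Thus, if $u^k$ has Lipschitz constant $L_k$, then $u^{k+1}$ is Lipschitz as well. In the derivative of $G$ with respect to $u^k(t)$, the two terms $\nabla^2_{uu}H$ cancel, leaving a third derivative of $H$ applied to $x^{k+1}-x^k$. Letting $t'\to t$, we obtain

$$L_{k+1}\le C\big(1+|x^{k+1}-x^k|_0L_k\big).$$

The steps tend to zero, so $L_k$ is bounded. Theorems 4.1 and 4.2 now apply. □

*Remark.* Theorem 3.1 also quantifies what happens under finite smoothness. Suppose that $y^{\rm in}$ is only in $H^{\sigma+s+2}$, where $s\ge3$, and keep the other hypotheses. The proofs above give $|x_N|_s\le C$, and hence (A1)–(A3) for each large finite $N$ with $M_j=\Gamma_jN^{(j+1-s)_+}$. Then $\Sigma(M)\le C+2^{2-s}\log N$. For starting points bounded in $|\cdot|_s$, the radius of convergence is therefore at least $cN^{-2^{5-s}}$, with $c>0$ independent of $N$. Each additional derivative halves the exponent.

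## 6. A counterexample.

We now show that the base 2 in (2) cannot be increased. Let $d=1$ and $y=(z,\rho)$, and consider

$$\begin{aligned}&\text{minimize}\quad\frac12\int_0^1\!\!\int_{\mathbb T}\big(u-z+t-\tfrac12\big)^2d\xi\,dt\\&\text{subject to}\quad\dot z=z^2,\quad\dot\rho=-u\,\partial_\xi\rho,\quad z(0)=0,\quad\rho(0)=\rho_0,\quad u(t)\ge0.\end{aligned}\tag{27}$$

The solution has $z^*=0$ and $u^*=(\frac12-t)_+$, and the adjoint of $\rho$ vanishes. The $z$-component of $v$ in (17) is zero, so coercivity holds with $\beta=1$. The discrete optimality system is triangular and has a unique solution $x_N$.

For $b>1$, let $\rho_0$ have the Fourier coefficients

$$\hat\rho_0(\lambda)=|\lambda|^{-\log_b\log|\lambda|}\quad\text{for }|\lambda|\ge3,$$

and zero otherwise. Maximizing over $\log\lambda$ gives $\sup_\lambda\lambda^j\hat\rho_0(\lambda)\le\exp(b^j/(e\log b))$. Hence $\|\rho_0\|_j\le\exp(Cb^j)$, and Theorems 5.1 and 5.2 apply if $b<2$.

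THEOREM 6.1. *Let $b>2$. For every $\delta\in(0,\frac14]$ there is a starting point $x^0$ for* (27), *with*

$$|x^0-x^*|_j\le\delta\exp(Cb^j)\quad\text{and}\quad|\dot x^0|_j\le\exp(Cb^j),$$

*such that the SQP sequences from $x^0$ and $\pi_Nx^0$ are uniquely defined and, for all large $k$,*

$$\|\rho^k(1)\|_0\ge\exp(b^{k-1}/4),\qquad\liminf_{N\to\infty}|x_N^k-x_N|_1\ge\exp(b^{k-1}/4)-1.$$

*Moreover, $k_N(\varepsilon)\to\infty$ as $N\to\infty$ for every sufficiently small $\varepsilon>0$.*

*Proof.* Take

$$z^0=-\delta,\quad u^0=(\tfrac12-t-\delta)_+,\quad\rho^0(t,\xi)=\rho_0\Big(\xi-\int_0^tu^0\Big),\quad\psi^0=\psi^*.$$

This point has the stated bounds. The adjoint of $\rho$ remains zero in all iterates, and the Newton system is triangular. Writing $z^k=-p^k(t)$, we have $p^0=\delta$ and

$$\dot p^{k+1}=p^k(p^k-2p^{k+1}),\quad p^{k+1}(0)=0,\qquad u^k=(\tfrac12-t-p^k)_+,$$

while $\rho^k$ satisfies (1) with initial value $\rho_0$.

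We first describe the controls. If $p^k$ is nondecreasing with values in $[0,\frac14]$, then

$$0\le p^{k+1}\le\int_0^t(p^k)^2\le\tfrac14p^k,\qquad\tfrac12(p^k)^2\le\dot p^{k+1}\le1.$$

By induction these properties hold for all $k$, and so does the lower bound

$$p^k(t)\ge2^{k+3}(\delta/8)^{2^k}t^{2^k-1}.$$

Thus $s^k:=u^{k+1}-u^k$ takes values in $[0,1]$, and $u^k$ vanishes exactly on an interval $[\tau_k,1]$, where $\frac14\le\tau_0<\tau_1<\cdots<\frac12$. We have $u^{k+1}(\tau_k)\ge\frac34p^k(\tau_k)$, and $u^{k+1}$ has Lipschitz constant at most 2. Therefore

$$\int_{\tau_k}^{\tau_{k+1}}s^k\,dt\ge\tfrac18p^k(\tau_k)^2\ge(\delta/32)^{2^{k+1}},$$

and so

$$c_k:=\prod_{j<k}\int_{\tau_j}^{\tau_{j+1}}s^j\,dt\ge(\delta/32)^{2^{k+1}}.\tag{28}$$

Next we apply Duhamel's formula $k$ times to the Fourier mode $\lambda\ge1$ of (1). This gives

$$\hat\rho^k(1,\lambda)=\hat\rho_0(\lambda)\big[(-i\lambda)^km_k(\lambda)+R_k(\lambda)\big],\qquad|R_k(\lambda)|\le k\lambda^{k-1},$$

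where, with $\theta_k=1$,

$$m_k(\lambda)=\int_{0<\theta_0<\dots<\theta_{k-1}<1}e^{-i\lambda\Phi(\theta)}\prod_{j<k}s^j(\theta_j)\,d\theta,\qquad\Phi(\theta)=\int_0^{\theta_0}u^0+\sum_{j<k}\int_{\theta_j}^{\theta_{j+1}}u^j.$$

The weight $\prod s^j(\theta_j)\,d\theta$ is nonnegative and has mass at most one. The box $\prod_j(\tau_j,\tau_{j+1})$ has weight $c_k$. On this box the phase equals the constant $\Phi_0=\int_0^1u^0$, because $u^j=0$ after $\tau_j$. This is where the control constraint prevents cancellation.

Let $\Lambda\ge3$ be an integer and $L=\lceil2/c_k\rceil$. The Fejér kernel $\sum_{|n|<L}(1-|n|/L)e^{in\vartheta}$ is nonnegative and equals $L$ at $\vartheta=0$. Setting $\vartheta=\Lambda(\Phi-\Phi_0)$ and integrating against the weight, we obtain

$$Lc_k\le1+L\max_{1\le n<L}|m_k(n\Lambda)|.$$

Hence there is an integer $\lambda\in[\Lambda,2\Lambda/c_k]$ with $|m_k(\lambda)|\ge c_k/2$. For this $\lambda$,

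$$|\hat\rho^k(1,\lambda)|\ge\hat\rho_0(\lambda)\,\lambda^{k-1}\big(\tfrac12\Lambda c_k-k\big).\tag{29}$$

Choose $\Lambda=\lceil\exp(b^{k-1}/2)\rceil$. By (28), $\log(1/c_k)=O(2^k)=o(b^k)$. For large $k$ we thus have $\log\lambda\le b^{k-1}$, so that $\hat\rho_0(\lambda)\lambda^{k-1}\ge1$, and the right side of (29) exceeds $\exp(b^{k-1}/4)$. This proves the first inequality.

For fixed $k$ and $\lambda$, the discrete versions of $p^0,\dots,p^k$ and of the modes $\hat\rho^0(\cdot,\lambda),\dots,\hat\rho^k(\cdot,\lambda)$ come from Euler's scheme for a triangular system of ordinary differential equations with locally Lipschitz right side. They converge as $N\to\infty$. The mode $\lambda$ of the $\rho$-component of $x_N$ converges to a function of modulus $\hat\rho_0(\lambda)\le1$. This proves the second inequality.

Finally, $\liminf_N|x_N^k-x_N|_1\ge p^k(1)>0$ for every $k$. Together with the second inequality, this shows that these lower limits have a positive infimum over $k$. For every smaller $\varepsilon$, we get $k_N(\varepsilon)\to\infty$. □
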